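# A Short Proof of Subsequential Convergence for a Nonmonotone Projected Barzilai–Borwein Algorithm for NMF Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Shi proposed the algorithm NMPBB for the least squares subproblems of nonnegative matrix factorization. Their main theorem states that its accumulation points are stationary. We give a short, self-contained proof for every infinite sequence the algorithm generates. The proof needs no lower bound on the line search step, no feasibility of the iterates and no bounded level set. It assumes that the line search parameter satisfies $0\le\mu<1$, or $0\le\mu<\min\{1,\alpha_{\min}\}^2$ if the printed active set direction is also used in the decrease term of the test. Here $\alpha_{\min}$ is the lower safeguard on the Barzilai–Borwein step. Exact examples show that the theorem is false without these restrictions.

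**Keywords:** nonnegative matrix factorization; projected Barzilai–Borwein method; nonmonotone line search; active set; spacer step

## 1. Introduction

Nonnegative matrix factorization (NMF) [1] approximates a matrix $V\in\mathbb R_+^{m\times n}$ by a product $WH$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. Alternating methods [2] fix one factor, say $H\ne0$, and solve

$$\min_{W\ge0}\ f(W)=\tfrac12\|V-WH\|^2, \tag{1}$$

where $\|\cdot\|$ denotes the Frobenius norm.

Projected gradient methods with the Barzilai–Borwein (BB) step [3,4] were applied to NMF by Han et al. [5]. Huang et al. [6] placed a quadratic regularization step before each BB step, and Li et al. [7] used active set prediction and an enlarged step. The algorithm NMPBB of Li and Shi [8] combines these devices with an averaged nonmonotone line search of the kind studied in [9,10]. Swart and Brust [11] recently adapted nonmonotone projected BB methods to symmetric NMF.

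The main result of [8], its Theorem 4, states that if the initial level set is bounded, then every accumulation point of the generated sequence is stationary for (1). It is reached through eight lemmas and three preliminary theorems. The central step examines a rejected trial point in order to bound the accepted step from below. Rejected trial points play a similar role in the analyses of Birgin et al. [4], Zhang and Hager [9], and De Marchi [12]. NMPBB has a further difficulty: its enlarged step can leave the nonnegative orthant, where the descent inequality of [8, Lemma 5] can fail.

In this paper, we prove the theorem without examining any rejected point. Each iteration applies a fixed continuous descent map $T$ and then adds a correction. The acceptance test forces the corrections to vanish and the function values to converge. Hence an accumulation point $W^*$ is feasible and satisfies $f(T(W^*))=f(W^*)$, which makes it stationary.

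The ingredients have known sources. Convergence of the function values is obtained as in [12, Lemma 4.3] and [8, Lemma 8(i)]. Comparing a limit point with its image is Zangwill's argument [13], which also underlies the spacer step theorem [14]. The closest precedents we know for letting a preliminary step carry a nonmonotone convergence proof are ZeroFPR [15] and the nonmonotone boosted DC algorithm [16]. Their acceptance tests contain, respectively, the residual of the preliminary step and the function value after it. The test of NMPBB contains neither. Our observation is that it still suffices, because the descent property of $T$ is needed only at the limit point.

The level set hypothesis turns out to be unnecessary. On the other hand, [8] allows every $\mu\in[0,1]$ in the line search, and the theorem is false in that generality. We assume $\mu<1$, which the argument in [8] also needs, since the constant in its Lemma 8 contains the factor $1-\mu$. Moreover, the search direction in [8] can be read in three ways. We treat all three, and in one of them we need $\mu<\min\{1,\alpha_{\min}\}^2$.

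Section 2 states the algorithm and proves two elementary lemmas. Section 3 proves the theorem. Section 4 gives examples that justify the hypotheses, and Section 5 concludes.

## 2. The NMPBB Algorithm

We regard $f$ as a function on all of $\mathbb R^{m\times r}$. Let $L=\|HH^T\|_2>0$, and let $P$ replace negative entries by zero. For $\alpha>0$, define

$$R_\alpha(W)=P[W-\alpha\nabla f(W)]-W=-\min\{W,\alpha\nabla f(W)\},\qquad T(W)=W+R_{1/L}(W), \tag{2}$$

where the minimum is taken entrywise. The map $T$ is continuous and takes nonnegative values.

A point $W$ is *stationary* for (1) if $W\ge0$, $\nabla f(W)\ge0$ and $W_{ij}\nabla f(W)_{ij}=0$ for all $i,j$. By (2), for any fixed $\alpha>0$ this is equivalent to $R_\alpha(W)=0$. In particular, the stationary points are the fixed points of $T$.

The following two inequalities are standard. We include their proofs.

**Lemma 1.** *For $W\ge0$ and $\alpha>0$,*

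(i) $\alpha\langle\nabla f(W),R_\alpha(W)\rangle\le-\|R_\alpha(W)\|^2$;

(ii) $f(T(W))\le f(W)-\frac L2\|T(W)-W\|^2$.

**Proof.** Let $w,g,d$ be corresponding entries of $W$, $\nabla f(W)$ and $R_\alpha(W)$. Either $d=-\alpha g$, or $d=-w$ with $0\le w\le\alpha g$. In both cases $\alpha gd\le-d^2$, and summing gives (i). For $R=R_{1/L}(W)$, part (i) yields

$$f(W+R)-f(W)=\langle\nabla f(W),R\rangle+\tfrac12\|RH\|^2\le-L\|R\|^2+\tfrac L2\|R\|^2,$$

which is (ii). □

At iteration $t$, NMPBB computes $Z_t=T(W_t)\ge0$ and $G_t=\nabla f(Z_t)$. Given the BB step $\alpha_t$ and a constant $c>0$, two directions appear in [8]:

$$D_t=R_{\alpha_t}(Z_t),\qquad
(\hat D_t)_{ij}=\begin{cases}-(Z_t)_{ij},&\text{if }(G_t)_{ij}\ge\max\{c,\ \alpha_t(Z_t)_{ij}\},\\ (D_t)_{ij},&\text{otherwise.}\end{cases} \tag{3}$$

The second is the active set direction of [8, (17)–(23)], written in one formula. Step 4 of [8, Algorithm 1] computes $\hat D_t$, while Step 5 uses the same symbol for $D_t$. To cover the resulting readings, we put

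$$b_t(D)=\langle G_t,D\rangle+\frac{\mu}{\alpha_t}\|D\|^2$$

and distinguish the direction of movement $E_t$ from the decrease term $\Delta_t$.

| Version | $E_t$ | $\Delta_t$ |
|---|---|---|
| I | $D_t$ | $b_t(D_t)$ |
| II | $\hat D_t$ | $b_t(D_t)$ |
| III | $\hat D_t$ | $b_t(\hat D_t)$ |

**Algorithm 1** (NMPBB [8]).

1. Choose $W_0\ge0$, $s>1$, $\rho\in(0,1)$, $\mu\in[0,1]$, $0<\alpha_{\min}<\alpha_{\max}$, $0<\eta_{\min}<\eta_{\max}<1$, $\gamma_{\max}<1$ and $0<\gamma_{\min}<\gamma_{\max}(1-\eta_{\max})$. Set $\alpha_0=1$, $S_0=f(W_0)$ and $t=0$.
2. If $W_t$ is stationary, stop.
3. Compute $Z_t$, $E_t$ and $\Delta_t$. Choose $\eta_t\in[\eta_{\min},\eta_{\max}]$ and $\gamma_t\in[\gamma_{\min},\gamma_{\max}(1-\eta_{\max})]$.
4. Let $\lambda_t$ be the first of $1,\rho,\rho^2,\dots$ for which
$$W_{t+1}=Z_t+s\lambda_tE_t,\qquad S_{t+1}=\eta_tS_t+(1-\eta_t)f(W_{t+1}) \tag{4}$$
satisfy
$$S_{t+1}\le S_t+\gamma_t\lambda_t\Delta_t. \tag{5}$$
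5. Put $X_t=W_{t+1}-Z_t$ and $Y_t=\nabla f(W_{t+1})-G_t$. If $\langle X_t,Y_t\rangle\le0$, set $\alpha_{t+1}=\alpha_{\max}$. Otherwise, let $\alpha_{t+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|X_t\|^2/\langle X_t,Y_t\rangle$.
6. Increase $t$ by one and return to Step 2.

**Remark 1.** By (4), the test (5) is equivalent to

$$f(Z_t+s\lambda_tE_t)\le S_t+\frac{\gamma_t}{1-\eta_t}\lambda_t\Delta_t, \tag{6}$$

where $0<\gamma_t/(1-\eta_t)<1$. If $\alpha_t\ge1$, then $\hat D_t=D_t$ and the three versions agree. They agree for every $\alpha_t$ if the threshold $(Z_t)_{ij}\le(G_t)_{ij}/\alpha_t$ of [8, (17)] is replaced by $(Z_t)_{ij}\le\alpha_t(G_t)_{ij}$, which is the threshold of the projection.

Put $\bar\alpha=\max\{1,\alpha_{\max}\}$ and $\beta=\min\{1,\alpha_{\min}\}^2$, so that $\sqrt\beta\le\alpha_t\le\bar\alpha$ for all $t$. Our assumption on $\mu$ is

$$0\le\mu<1\ \text{ in Versions I and II},\qquad 0\le\mu<\beta\ \text{ in Version III}. \tag{7}$$

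The next lemma is all that the convergence proof uses about the direction.

**Lemma 2.** *Under (7), there is a constant $\delta>0$ such that $\Delta_t\le-\delta\|E_t\|^2$ for all $t$.*

**Proof.** In Version I, Lemma 1(i) at $Z_t$ gives the claim with $\delta=(1-\mu)/\bar\alpha$.

For the other versions, let $z,g,d,\hat d$ be corresponding entries of $Z_t,G_t,D_t,\hat D_t$. In the first case of (3), we have $\hat d=-z$ and $\alpha_tg\ge\alpha_t^2z\ge\beta z$. Hence $|d|=\min\{z,\alpha_tg\}\ge\beta|\hat d|$ and $\alpha_tg\hat d\le-\beta\hat d^2$. The same two bounds hold in the second case, where $\hat d=d$ and $\alpha_tgd\le-d^2$. Therefore

$$\|D_t\|\ge\beta\|\hat D_t\|,\qquad \alpha_t\langle G_t,\hat D_t\rangle\le-\beta\|\hat D_t\|^2. \tag{8}$$

So $\delta=(1-\mu)\beta^2/\bar\alpha$ works in Version II, and $\delta=(\beta-\mu)/\bar\alpha$ works in Version III. □

Like [8, Theorem 4], our theorem concerns a sequence that the algorithm has generated. Whether Step 4 always terminates is a separate question, and Section 4.3 shows that it need not. The following safeguard repairs this. It is not used in the proof of the theorem.

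**Proposition 1.** *Assume (7). If Step 4 also rejects trial points with a negative entry, then it terminates at every iteration.*

**Proof.** Suppose that $W_t\ge0$ and $f(W_t)\le S_t$, as is true for $t=0$. If $W_t$ is not stationary, Lemma 1(ii) gives $f(Z_t)<S_t$, so (6) holds for all small steps by continuity. Since $Z_t\ge0$ and $Z_t+E_t\ge0$, steps of size at most $1/s$ give nonnegative trial points. Thus a point $W_{t+1}\ge0$ is accepted. As $\Delta_t\le0$, it satisfies $f(W_{t+1})\le S_t$. By (4), $f(W_{t+1})\le S_{t+1}$, which completes the induction. □

## 3. Convergence Analysis

If the algorithm stops in Step 2, it has found a stationary point. It remains to consider infinite sequences.

**Theorem 1.** *Assume (7), and let $\{W_t\}$ be an infinite sequence generated by any version of Algorithm 1, with or without the safeguard of Proposition 1. Then every accumulation point of $\{W_t\}$ is stationary for (1).*

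**Proof.** By (5), Lemma 2 and $\lambda_t\ge\lambda_t^2$,

$$S_t-S_{t+1}\ \ge\ \gamma_{\min}\delta\,\lambda_t\|E_t\|^2\ \ge\ \frac{\gamma_{\min}\delta}{s^2}\,\|W_{t+1}-T(W_t)\|^2. \tag{9}$$

Thus $\{S_t\}$ is nonincreasing. It is nonnegative by (4), so it has a limit $S_*$. From (9), (4) and $\eta_t\le\eta_{\max}<1$, we obtain

$$W_{t+1}-T(W_t)\to0,\qquad f(W_{t+1})=S_t-\frac{S_t-S_{t+1}}{1-\eta_t}\to S_*. \tag{10}$$

Let $W_{t_k}\to W^*$. The first limit in (10) gives $T(W_{t_k-1})\to W^*$, so $W^*\ge0$. By continuity of $T$, it also gives $W_{t_k+1}\to T(W^*)$. The second limit then yields

$$f(T(W^*))=S_*=f(W^*).$$

By Lemma 1(ii), $T(W^*)=W^*$, so $W^*$ is stationary. □

The proof applies to any steps $\lambda_t\in[0,1]$ that pass (5), however they are found. When the level set is bounded, the conclusion of [8, Theorem 3], which is an intermediate step there, follows as a consequence.

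**Corollary 1.** *In the setting of Theorem 1, suppose that $\{W\ge0:f(W)\le f(W_0)\}$ is bounded. Then $\{W_t\}$ is bounded, $f(W_t)$ tends to the optimal value of (1), and both $D_t$ and $\hat D_t$ tend to zero.*

**Proof.** The matrix $H$ has no zero row, since otherwise the level set would be unbounded. By (10), the sequences $\{W_tH\}$ and $\{Z_tH\}$ are bounded. Since $0\le(Z_t)_{ij}H_{jl}\le(Z_tH)_{il}$, the sequence $\{Z_t\}$ is bounded, and so is $\{W_t\}$.

By (10), these two sequences have the same accumulation points. These points are stationary and hence, by convexity, minimizers. Thus $S_*$ is the optimal value, and $R_{\bar\alpha}(Z_t)\to0$ by continuity. Finally, $|\min\{z,\alpha g\}|$ is nondecreasing in $\alpha>0$ when $z\ge0$. Together with (8), this gives $\beta\|\hat D_t\|\le\|D_t\|\le\|R_{\bar\alpha}(Z_t)\|\to0$. □

**Remark 2.** Theorem 1 also holds for the rule $\eta_t=\frac2\pi\arctan|f(Z_t)-f(Z_{t-1})|$ of [8, (14)], with any $\eta_0\in[0,1)$ and without truncation to $[\eta_{\min},\eta_{\max}]$. Indeed, (9) and (4) still give $W_{t+1}-Z_t\to0$ and $f(W_{t+1})\le S_t\le S_0$. Hence $\{Z_tH\}$ and $\{f(Z_t)\}$ are bounded. It follows that $\sup_t\eta_t<1$, which is all that (10) requires.

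## 4. Numerical Examples

All computations in this section are exact. In each example $H$ has full row rank, so the level sets are bounded. We write $W$ as a single row. To obtain $r<\min\{m,n\}$, append zero rows to $V$ and $W_0$, and zero columns to $V$ and $H$. This does not affect the iteration.

The first two examples use

$$H=\operatorname{diag}(\sqrt L,\sqrt a,\sqrt a),\qquad V=(1,1,1)H,\qquad L=\frac{a}{1-q},$$

with $a>0$ and $0<q<1$. The only stationary point is $(1,1,1)$, and

$$T(w_1,w_2,w_3)=(1,\tau(w_2),\tau(w_3)),\qquad \tau(x)=\max\{0,\,1+q(x-1)\}.$$

The first entry of $E_t$ is always zero, so the quotient in Step 5 equals $1/a$ whenever $E_t\ne0$.

### 4.1. The Value $\mu=1$

Take $\mu=1$, $a=1$, $q=\frac12$, $s=3$, $\alpha_{\min}\le1\le\alpha_{\max}$ and $W_0=(1,2,0)$. In all three versions,

$$Z_0=(1,\tfrac32,\tfrac12),\qquad E_0=(0,-\tfrac12,\tfrac12),\qquad \Delta_0=0.$$

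The unit step gives $W_1=(1,0,2)$, which is accepted because $f(W_1)=1=S_0$. Then $S_1=1$ and $\alpha_1=1$. By symmetry, the iterates alternate between the nonstationary points $W_0$ and $W_1$. Hence $\mu=1$ cannot be admitted in Theorem 1.

### 4.2. The Restriction in Version III

Let $\alpha_{\min}^2<\mu\le1$. Choose $\alpha$ and $a$ with $\alpha_{\min}<\alpha<a<\sqrt\mu$, and set $q=\alpha_{\max}=\alpha$. Since $1/a>\alpha$, we have $\alpha_t=\alpha$ for all $t\ge1$. We take $s$ large and put $z=\tau(s\alpha a)$, which tends to infinity with $s$.

Suppose that $t\ge1$ and $Z_t=(1,z,0)$. Then $G_t=(0,a(z-1),-a)$, and $a(z-1)\ge\max\{c,\alpha z\}$ for large $s$. Hence $\hat D_t=(0,-z,\alpha a)$. Since $\mu/\alpha>a$, for large $s$ we also have

$$\Delta_t=-az(z-1)-\alpha a^2+\frac\mu\alpha(z^2+\alpha^2a^2)>0.$$

The unit step leads to $U=(1,(1-s)z,s\alpha a)$, and $T(U)=(1,0,z)$ for large $s$. If $S_t\ge f(U)$, then (6) accepts this step and $S_{t+1}\ge f(U)$. The iterates then alternate forever between $U$ and the point obtained by exchanging its last two entries. Neither point is feasible.

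To enter this cycle, start from

$$W_0=\Big(M,\ \frac{1-\alpha}{\alpha(sa-1)},\ 2\Big)\ge0.$$

Since $\alpha_0=1$ and $a<1$, we have $\hat D_0=-G_0$. The unit step gives $W_1=(1,\,s\alpha a,\,1+\alpha(1-sa))$, so $Z_1=(1,z,0)$ for large $s$. Now fix $s$. None of $W_1$, $\Delta_0$ and $U$ depends on $M$, whereas $S_0\to\infty$ as $M\to\infty$. For large $M$, the first step is therefore accepted and $S_1\ge\eta_{\min}S_0\ge f(U)$.

Thus, in Version III, the bound $\beta$ in (7) cannot be increased while the remaining parameters are left free. We do not decide the boundary case $\mu=\alpha_{\min}^2<1$ of this version.

### 4.3. Termination of the Line Search

Take

$$H=\frac1{\sqrt5}\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad V=\frac1{\sqrt5}(12,0,0).$$

Then $f(x,y)=\frac1{10}[(x-12)^2+(x+y)^2+y^2]$ and $L=\frac35$. Let $s=2$, $\eta_0=0.05$ and $W_0=(0,3)$. In every version and for every $\mu\in[0,1]$, we have $S_0=16.2$, $Z_0=(3,1)$, $E_0=(1,-1)$ and $\Delta_0\ge-2$.

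The infeasible point $W_1=(5,-1)$ is accepted, with $f(W_1)=6.6$ and $S_1=7.08$. Next, $Z_1=(6,0)$, $E_1=0$ and $f(Z_1)=7.2>S_1$. No step satisfies (6), even though $Z_1$ solves (1). Hence [8, Lemma 5 and Theorem 2] can fail once an iterate is infeasible. Without a safeguard such as that of Proposition 1, the existence of the sequence has to remain a hypothesis.

## 5. Conclusions

Under condition (7), every accumulation point of an infinite NMPBB sequence is stationary for the subproblem (1), whether or not the level set is bounded. The proof consists of the decrease estimate (9) and one application of the descent inequality at the limit point. Rejecting infeasible trial points makes every line search terminate and leaves the proof unchanged. As in [8], the result concerns a fixed factor $H$, and the outer alternation between $W$ and $H$ is a separate question.
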